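# Batch Size over Learning Rate Has a Worst-Case Overfitting Threshold for Slightly Noisy Multi-Epoch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A common rule for stochastic gradient descent (SGD) is to keep the ratio of batch size $B$ to learning rate $\eta$ small. This paper proves a form of this rule for SGD that reuses $N$ examples, together with a worst-case converse. We study projected SGD that samples with replacement and adds Gaussian noise of size $\sigma$ at each step. The individual losses are smooth and may be nonconvex, $\eta$ is below a constant, and the population risk is strongly convex outside $k$ fixed directions. With smoothness, curvature, diameter and confidence fixed, the generalization gap after $T$ steps is, in every dimension,

$$O\left(\frac{(B/\eta)\log(1/\sigma)+\log T}{N}+\sqrt{\frac{1+k\log N\,\log(T/\sigma)}{N}}\right).$$

For $k=0$, a ratio below a small multiple of $N/\log(1/\sigma)$ therefore keeps the gap small for $e^{\Omega(N)}$ steps. Conversely, for $\sigma\le N^{-60}$, we construct a problem with $k=0$ on which ratios above $60N/\log(1/\sigma)$ lead to constant excess risk, whenever $B\le N$ and $\eta$ lies between $\sigma^{1/60}$ and a small constant. The upper bound follows from a theorem for general losses, which requires SGD on nearly fresh data to forget its starting point along each path. Mixing in distribution cannot replace this requirement: exact mixing in two steps protects SGD for only $\Theta(\log N)$ epochs in the worst case.

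## 1 Introduction

Deep neural networks are trained by SGD, and their test error depends on the batch size $B$ and the learning rate $\eta$. He, Liu and Tao [1] observed on 1,600 networks that test accuracy falls as $B/\eta$ grows. They supported this with a PAC-Bayes bound for the stationary distribution of SGD on a quadratic population risk. Their analysis gives each step an independent estimate of the population gradient, so the stationary distribution does not depend on the training set. It leaves open what happens when the same $N$ examples are reused for many epochs in dimension $d\gg N$.

This paper treats that case. As in [1], positive curvature is assumed only for the population risk. The individual losses need only be smooth, so the empirical risk can have deep minima that do not generalize. Each step carries Gaussian noise of size $\sigma$, which enters the generalization bound only through $\log(1/\sigma)$. In this setting we justify the following strategy:

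> If the population risk is strongly convex in all but a few directions, keep $B/\eta$ well below $N/\log(1/\sigma)$. Data can then be reused for very many epochs without overfitting.

The strategy rests on the following property:

> At such a ratio, SGD forgets an example before it is likely to draw that example again.

For sufficiency, we show that a forgetting property of SGD on nearly fresh data implies generalization on reused data. We then verify this property under the assumptions above. The resulting bound is linear in $B/\eta$, logarithmic in the number of steps, and free of $d$.

For necessity, we construct a problem with a strongly convex population risk. For polynomially small $\sigma$ and a wide range of learning rates, changing $B/\eta$ by a constant factor separates overfitting within 16 epochs from accurate learning for $e^{\Omega(N)}$ steps. A second construction shows that fast convergence of fresh-data SGD to its stationary distribution does not suffice. These are worst-case results. They do not prove that test error is monotone in $B/\eta$ for the networks tested in [1].

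Section 2 fixes notation. Sections 3 and 4 give the evidence for sufficiency and necessity. Section 5 discusses earlier work, and Section 6 concludes. Appendix A collects standard tools, and Appendix B contains the proofs.

## 2 Preliminaries

**Generalization gap.** The training set $S=(z_1,\dots,z_N)$ is drawn i.i.d. from $\mathcal D$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior and diameter at most $D$. For a differentiable loss $\ell$, write

$$R(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \hat R(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,z_i).$$

We assume $\nabla R=\mathbb E\nabla\ell$. Performance may be measured by any measurable $f(\theta,z)\in[0,1]$, such as the classification error. Its gap is

$$\operatorname{gap}_f(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z)-\frac1N\sum_{i=1}^Nf(\theta,z_i).$$

**Stochastic gradient descent.** From a fixed $\theta_0\in\Theta$, the algorithm iterates

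$$\theta_{s+1}=\Pi\Big(\theta_s-\frac\eta B\sum_{b=1}^B\nabla\ell(\theta_s,z_{i_{s,b}})+\sigma\xi_s\Big).\tag{1}$$

Here $\Pi$ is the projection onto $\Theta$, the indices are uniform on $[N]$, and $\xi_s\sim\mathcal N(0,I)$. The indices, the noise vectors and $S$ are all independent. An epoch is $N/B$ steps. *Fresh-data SGD* replaces every $z_{i_{s,b}}$ by a new draw from $\mathcal D$. Probabilities are over both the data and the algorithm.

**Nearly fresh data.** A random sequence of examples is *$\epsilon$-fresh* if the conditional law of each term, given the previous terms, is at least $(1-\epsilon)\mathcal D$ as a measure.

Any $m\le\epsilon N$ draws with replacement from the random set $S$ are $\epsilon$-fresh. Indeed, given the previous indices and examples, the next index is unused with probability at least $1-m/N$, and its example then has law $\mathcal D$.

## 3 Evidence of Sufficiency

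We first prove a bound that uses neither smoothness nor convexity. We then compute its parameters in terms of $B/\eta$.

### 3.1 A Generalization Bound for Multi-Epoch SGD

A *window* $w$ of $t$ steps consists of its $n=Bt$ examples and its first $t-1$ noise vectors. Let $Y(\theta,w)$ be the result of running (1) from $\theta$ through $w$, omitting the noise and projection of the last step.

**Definition 1.** SGD *forgets with parameters* $(n,K,\epsilon,\rho)$ if there are at most $e^K$ measurable maps $Y_a$, depending only on the window, with the following property. For every fixed $\theta\in\Theta$, and every $\epsilon$-fresh sequence of $n$ examples independent of the noise,

$$\mathbb P\Big(\min_a\|Y(\theta,w)-Y_a(w)\|>\sigma\Big)\le\rho .$$

The starting point is fixed before the examples are drawn. The definition therefore allows data-dependent points at which SGD is trapped. Taking $K>0$ allows several basins of attraction.

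**Theorem 1.** *Suppose that $\sigma>0$, that SGD forgets with parameters $(n,K,\epsilon,\rho)$, and that $3n\le\epsilon N$. For any $T\ge1$, any $f$ and any $\delta\in(0,1)$, with probability at least $1-\delta-2T\rho\,e^{2Kn/(\epsilon N)}$,*

$$|\operatorname{gap}_f(\theta_T)|\le\frac nN+\sqrt{\frac{K+2\log(3/\delta)}{2N}}.\tag{2}$$

After many epochs the iterate depends on all the examples, so Definition 1 does not apply to it directly. The proof is an induction over windows with two parts. First, if one window forgets, a Gaussian change of measure replaces the iterate by a point that depends on only $n$ examples. Second, the next window is nearly fresh relative to that point, so it forgets too. The costs of these changes of measure do not compound. Details are in Appendix B.1.

### 3.2 The Case of Smooth Losses

**Assumption 1.** *For every $z$, the gradient $\nabla\ell(\cdot,z)$ is $L$-Lipschitz on $\Theta$.*

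**Assumption 2.** *The population risk is twice continuously differentiable. There are $\lambda\in(0,L]$ and a subspace $U$ of dimension $k$ such that $v^\top\nabla^2R(\theta)v\ge\lambda\|v\|^2$ for all $\theta\in\Theta$ and $v\perp U$.*

Write $\kappa=L/\lambda$. The positive definite quadratic model of [1] has $k=0$. Along $U$, the risk may have any number of minima and saddles.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\eta\le\lambda/(4L^2)$ and $0<\sigma\le D/3$. For any $T\ge1$, any $f$ and any $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

$$|\operatorname{gap}_f(\theta_T)|\le c_0\left[\frac B\eta\cdot\frac{\kappa\log(D/\sigma)}{\lambda N}+\frac{\kappa^3\log(T/\delta)}N+\sqrt{\frac{\kappa^6k\log N\,\log\frac{DT}{\sigma\delta}+\log\frac1\delta}{N}}\right],\tag{3}$$

*where $c_0$ is an absolute constant.*

The proof is in Appendix B.2. The bound involves three factors.

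**Hyper-parameters.** Batch size and learning rate appear only through their ratio. The quantity $\frac{B}{\eta\lambda}\log\frac D\sigma$ is the order of the number of examples drawn while an old perturbation decays below the noise.

**Population geometry.** The dimension $d$ in the bound of [1] is replaced by $k$. For example, consider a smooth network with loss $\phi(Wx,\theta',y)+\lambda\|\theta\|^2$. Its first layer $W$ has $m$ units, and $\theta'$ holds the other $k_0$ weights. Suppose that the Hessian of $\phi$ in its first argument is at least $-aI$. Let $U$ contain $\theta'$ and, for each row of $W$, the eigendirections of $\mathbb E xx^\top$ with eigenvalue above $\lambda/a$. Then $k\le k_0+ma\,\mathbb E\|x\|^2/\lambda$, whatever the input dimension.

**Noise and training time.** Both enter through logarithms. For $k=0$ and fixed $L,\lambda,D$, the bound remains nontrivial with $\sigma=e^{-c\eta N/B}$ and $T=e^{cN}$, where $c>0$ is a small constant.

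When $k=0$, the iterates also stay near the population minimizer.

**Corollary 1.** *Assume the conditions of Theorem 2 with $k=0$. Let $\theta^*\in\Theta$ satisfy $\nabla R(\theta^*)=0$, and let $C$ be the covariance of $\nabla\ell(\theta^*,z)$. There is an absolute constant $c_1$ such that, if*

$$T\ge\frac2{\eta\lambda}\log\frac D\sigma\qquad\text{and}\qquad N\ge c_1\kappa\Big(\frac B{\eta\lambda}\log\frac D\sigma+\kappa^2\log T\Big),$$

*then*

$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac{16\,\eta\operatorname{tr}C}{\lambda B}+\frac{4\sigma^2d}{\eta\lambda}.\tag{4}$$

The proof is in Appendix B.3. When $\nabla^2R=\lambda I$, the first term has the order of the stationary variance computed for fresh data in [1]. At the largest permitted ratio it is $O(\log(D/\sigma)/N)$, for fixed $L$, $\lambda$ and $\operatorname{tr}C$.

## 4 Evidence of Necessity

### 4.1 Large Ratios Overfit

**Theorem 3.** *There are absolute constants $N_0$ and $\eta_0>0$ with the following property. For all $H\ge N\ge N_0$, there is a problem in dimension $d\le H^{68}$ satisfying Assumptions 1 and 2 with*

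$$k=0,\qquad\lambda=\tfrac12,\qquad L=22,\qquad D=3,\qquad|\ell|\le13 .$$

*Its population minimizer is interior and has $\operatorname{tr}C\le1$. Suppose that*

$$0\le\sigma\le H^{-60},\qquad H^{-1}\le\eta\le\eta_0,\qquad B\le N,\qquad\frac B\eta\ge\frac N{\log H}.$$

*Then for each $T$ with $16\eta^{-1}\log H\le T\le H^2$, with probability at least $0.9$,*

$$R(\theta_T)-\min R\ge\tfrac14\qquad\text{and}\qquad R(\theta_T)-\hat R(\theta_T)\ge1.$$

The proof is in Appendix B.4. At $B/\eta=N/\log H$, the stated time is 16 epochs. The theorem also shows that the noise in Theorem 2 is needed. If $\sigma=0$, then $H$ can be arbitrarily large, and no ratio is safe in all dimensions.

We may take $\eta_0\le\lambda/(4L^2)$. Setting $H=\sigma^{-1/60}$ and applying Corollary 1 then locates the threshold.

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. For $N\ge N_0$ and $0<\sigma\le N^{-60}$, a single problem satisfies both statements below for all $\eta\in[\sigma^{1/60},\eta_0]$ and $B\le N$.*

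1. *If $B/\eta\le cN/\log(1/\sigma)$, the expected excess risk is $O(\eta/B)$ whenever $5\eta^{-1}\log(1/\sigma)\le T\le e^{cN}$.*
2. *If $B/\eta\ge60N/\log(1/\sigma)$, the expected excess risk is at least $1/5$ whenever $\eta^{-1}\log(1/\sigma)\le T\le\sigma^{-1/30}$.*

### 4.2 A Stationary Distribution Is Not Enough

Definition 1 concerns runs that share their examples. One might hope to assume only that fresh-data SGD converges quickly to a stationary distribution $Q$. The next theorem shows the limit of that assumption.

**Theorem 4.**

*(a) Suppose that SGD never leaves a set $\Theta_0$ containing $\theta_0$. Suppose that, from every point of $\Theta_0$, fresh-data SGD is within total variation $\omega$ of a stationary distribution $Q$ after $t$ steps. Put $n=Bt$. If $T\ge t$ and the number of epochs satisfies $BT/N\le(\log N)/(16n)$, then*

$$|\mathbb E\operatorname{gap}_f(\theta_T)|\le2\omega+O(n^2N^{-1/2}+N^{-1/8}).$$

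*(b) For $B=1$, $\sigma=0$, any $\eta>0$ and all large $N$, there is a smooth loss satisfying the mixing hypothesis of (a) with $t=2$ and $\omega=0$. Yet for each $T\ge5N\log N$, with probability $1-o(1)$,*

$$\hat R(\theta_T)=0\qquad\text{and}\qquad R(\theta_T)\ge1-1/N.$$

The loss in (b) is artificial, and its smoothness constant grows with $N$. The proof is in Appendix B.5.

## 5 Related Work

Diffusion models identify $\eta/B$ as the temperature of SGD [1, 2, 3]. [4] proposes the noise scale $\eta N/B$ and finds experimentally that the best batch size is proportional to $\eta N$. Corollary 2 gives a rigorous worst-case threshold in the same quantity.

The closest upper bound is [6]. It restarts SGD shortly before the end and obtains a bound of the form (2), at all times and without noise, when every individual loss is strongly convex. Its nonconvex version approximates each loss by strongly convex pieces, whose number can be exponential in $d$. We use the same restart idea, but contraction now holds only on average and only from data-independent starting points. The induction in Theorem 1 closes this gap.

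Other bounds apply in different regimes. The nonconvex stability analysis of [5] grows exponentially with time at a constant learning rate. [7] transfers population geometry to the empirical risk when $N\gtrsim d\log d$. The Langevin bounds of [8, 9] need no positive curvature, but are polynomial in $1/\sigma$. In particular, the time-uniform bound of [9] is nontrivial when the inverse temperature $2\eta/\sigma^2$ is $O(N)$. Privacy amplification by iteration [10, 11] also absorbs small displacements in Gaussian noise, for nonexpansive updates. To our knowledge, Theorem 2 is the first bound under population-only curvature that is dimension-free and logarithmic in both $T$ and $1/\sigma$.

[12] separates SGD from gradient descent when only the population risk is convex, and controls multiple passes with a validation set. [13] proves rapid multi-pass overfitting for nonsmooth convex losses. Theorem 3 borrows nearly orthogonal vectors from [14], terms that vanish in expectation from [12], and storage of the sample in the iterate from [15]. Its new feature is that the stored sample decays, which produces the threshold in $B/\eta$.

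The proofs also use ideas from coupling from the past [16], sample compression [17], control through quantized messages [18], and simulation of algorithms by SGD [19].

## 6 Conclusion

For smooth losses with a strongly convex population risk, slightly noisy multi-epoch SGD has a worst-case threshold at $B/\eta\asymp N/\log(1/\sigma)$, within the ranges of Corollary 2. Below it, data can be reused for exponentially many steps. Above it, SGD can overfit. The upper bound extends to population risks that are nonconvex in a few directions.

We do not claim that the dependence on $\kappa$ is sharp, and we do not treat sampling without replacement. Networks that interpolate with a large gap, as in the experiments of [1], lie outside the regime in which (3) is informative.

## A Background

**Lemma 1** (Azuma–Hoeffding). *Let $X_1,\dots,X_j$ be adapted, lie in an interval of length $l$, and have conditional means at least $\mu$. Then $\mathbb P(\sum_iX_i\le j\mu-a)\le\exp(-2a^2/(jl^2))$ for $a\ge0$.*

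**Lemma 2.** *If $\|y-y'\|\le\sigma$, $g\ge0$, $p\ge2$ and $\xi\sim\mathcal N(0,I)$, then*

$$\mathbb E\,g(y+\sigma\xi)\le\sqrt e\,\big(\mathbb E\,g(y'+\sigma\xi)^p\big)^{1/p}.$$

*Proof.* The ratio of the two Gaussian densities has second moment $e^{\|y-y'\|^2/\sigma^2}\le e$. Apply the Cauchy–Schwarz and Jensen inequalities. □

We also use a consequence of [20]. A bipartite graph with $N$ vertices on each side and at least $2N\log N$ independent uniform edges is connected with probability $1-o(1)$.

## B Proofs

### B.1 Proof of Theorem 1

Let $u$ be the square-root term in (2). Suppose first that a point $\theta$ is a function of the noise and of at most $n$ draws from $S$. Given these draws, their indices and the noise, the other examples are i.i.d. Hoeffding's inequality gives

$$\mathbb P\big(|\operatorname{gap}_f(\theta)|>n/N+u\big)\le2e^{-2Nu^2}=2e^{-K}\delta^2/9.\tag{5}$$

This settles the case $T<t$. Otherwise write $T=t_0+Jt$ with $0\le t_0<t$. Split the last $Jt$ steps into windows $w_1,\dots,w_J$, and let $\zeta_j$ be the noise of the last step of window $j$. The points $\vartheta_j=\theta_{t_0+jt}$ satisfy

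$$\vartheta_j=\Pi\big(Y(\vartheta_{j-1},w_j)+\sigma\zeta_j\big).$$

Say that $w$ *captures* $\theta$ if $\min_a\|Y(\theta,w)-Y_a(w)\|\le\sigma$. Let $E_j$ be the event that $w_j$ captures $\vartheta_{j-1}$. Define $\vartheta_j^a=\Pi(Y_a(w_j)+\sigma\zeta_j)$, which depends on only $n$ draws.

For any $g(\theta,S)\in[0,1]$ and $p\ge2$,

$$\mathbb E\big[\mathbf 1_{E_j}\,g(\vartheta_j,S)\big]\le\sqrt e\,\Big(\sum_a\mathbb E\,g(\vartheta_j^a,S)^p\Big)^{1/p}.\tag{6}$$

To see this, condition on $S$, $\vartheta_{j-1}$ and $w_j$. These determine $E_j$ and are independent of $\zeta_j$. On $E_j$, apply Lemma 2 with a nearest $Y_a(w_j)$, and bound that term by the sum over $a$. Then remove the conditioning by Jensen's inequality.

Let $q(\theta,S)$ be the probability, given $S$, that a new window drawn from $S$ fails to capture $\theta$. Then

$$\mathbb P(E_j\cap E_{j+1}^c)=\mathbb E\big[\mathbf 1_{E_j}\,q(\vartheta_j,S)\big].$$

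Put $r=\lfloor\epsilon N/n\rfloor-1$, so that $r\ge2$ and $r\ge\epsilon N/(2n)$. The moment $\mathbb E\,q(\vartheta_j^a,S)^r$ is the probability that $r$ new windows, drawn independently from the same $S$, all fail to capture $\vartheta_j^a$.

Together with $w_j$, these windows contain at most $\epsilon N$ draws. Each is therefore $\epsilon$-fresh given $w_j$, $\zeta_j$ and the preceding new windows. By Definition 1, the moment is at most $\rho^r$. Inequality (6) with $g=q$ and $p=r$ now gives

$$\mathbb P(E_j\cap E_{j+1}^c)\le\sqrt e\,e^{K/r}\rho.$$

Also $\mathbb P(E_1^c)\le\rho$, because $\vartheta_0$ depends on fewer than $n$ draws. Summing over $j$ yields

$$\mathbb P(E_J^c)\le2T\rho\,e^{2Kn/(\epsilon N)}.\tag{7}$$

Finally, use (6) with $j=J$, $p=2$, and $g$ the indicator that (2) fails. By (5), the probability that $E_J$ holds and (2) fails is at most $\sqrt{2e}\,\delta/3<\delta$. □

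### B.2 Proof of Theorem 2

Put $\epsilon=1/(16\kappa)$ and $\alpha=1/(8\kappa)$. Let $t$ be the least integer such that

$$n=Bt\ge\frac{8B}{\eta\lambda}\log\frac D\sigma+256\kappa^2\log\frac{2T}\delta.\tag{8}$$

We may assume $3n\le\epsilon N$, since otherwise the right side of (3) exceeds 1. Put $h=\eta Lt$. Since $\eta L\le1/(4\kappa)$, we have $h\le t\le N$ and

$$8\kappa\log\frac D\sigma\le h\le64\kappa\log\frac{2DT}{\sigma\delta}.\tag{9}$$

**Lemma 3.** *SGD forgets with parameters $(n,K,\epsilon,\rho)$, where $K=O(\kappa^2hk\log N)$ and $\rho=e^{-n/(128\kappa^2)}$.*

*Proof.* We track the given run by a reference run that starts at $\theta_0$, shares the window, and receives a few corrections from a finite set. Write $\theta$ and $\theta'$ for the two current points, and put $\Delta=\theta-\theta'$. Let $P$ be the orthogonal projection onto $U$.

**Step 1: a cone of contraction.** If $\|P\Delta\|\le\alpha\|\Delta\|$, then everywhere on $\Theta$,

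$$\Delta^\top\nabla^2R\,\Delta\ge\big(\lambda(1-\alpha^2)-2L\alpha-L\alpha^2\big)\|\Delta\|^2\ge\tfrac\lambda2\|\Delta\|^2.$$

Integrating along the segment gives

$$\langle\nabla R(\theta)-\nabla R(\theta'),\Delta\rangle\ge\tfrac\lambda2\|\Delta\|^2.\tag{10}$$

**Step 2: corrections.** Put $\nu=\sigma e^{-h}$. Choose a finite set $\mathcal V\subset U$ such that every $x\in U$ with $\alpha\nu<\|x\|\le D$ is within $\|x\|/2$ of $\mathcal V$. By (9), this range has $O(h)$ dyadic shells. The volume bound covers each shell with $9^k$ points, so we can take $|\mathcal V|=O(h9^k)$.

Before each step, repeat the following while $\|\Delta\|>\nu$ and $\|P\Delta\|>\alpha\|\Delta\|$. Choose $v\in\mathcal V$ nearest to $P\Delta$, and replace $\theta'$ by $\Pi(\theta'+v)$. Each correction multiplies $\|\Delta\|^2$ by at most $1-3\alpha^2/4$.

The $t$ gradient steps together multiply $\|\Delta\|$ by at most $e^h$. Initially $\|\Delta\|\le D$, and corrections require $\|\Delta\|>\nu$. Their number is therefore $O(\alpha^{-2}h)=O(\kappa^2h)$.

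Each correction is specified by a step and an element of $\mathcal V$. For each sequence $a$ of at most this many corrections, let $Y_a(w)$ be the endpoint of the corresponding reference run, before the last noise and projection. For $k\ge1$, the logarithm of the number of sequences is $O(\kappa^2hk\log N)$. For $k=0$ there are no corrections, and the only map is $Y(\theta_0,w)$.

**Step 3: contraction.** Condition on the noise. For an example $x_j$ used in a step with $\|\Delta\|>\nu$, put

$$X_j=\frac{\langle\nabla\ell(\theta,x_j)-\nabla\ell(\theta',x_j),\Delta\rangle}{\|\Delta\|^2}\in[-L,L].$$

In other steps put $X_j=\lambda/2$. By (10) and $\epsilon$-freshness, each conditional mean is at least $(1-\epsilon)\lambda/2-\epsilon L\ge3\lambda/8$. Lemma 1 gives $\sum_jX_j\ge n\lambda/4$ except with probability $\rho$.

If $\|\Delta\|\le\nu$ at any time, the final distance is at most $\nu e^h=\sigma$. Otherwise, each step multiplies $\|\Delta\|^2$ by at most

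$$1-\frac{2\eta}B\sum_{j\in\text{batch}}X_j+\eta^2L^2\le\exp\Big(-\frac{2\eta}B\sum_{j\in\text{batch}}\big(X_j-\tfrac\lambda8\big)\Big).$$

Outside the exceptional event, the final distance is then at most $De^{-\eta\lambda n/(8B)}\le\sigma$. □

We may assume $N\ge8192\kappa^3K$, since otherwise the right side of (3) again exceeds 1. Then $2Kn/(\epsilon N)\le n/(256\kappa^2)$, and (8) gives $2T\rho\,e^{2Kn/(\epsilon N)}\le\delta$. Theorem 1, together with (8) and (9), proves (3). □

### B.3 Proof of Corollary 1

Use (8) with $\delta=\sigma^2/D^2$. Since $4\kappa^2\le1/(\eta\lambda)$, a large $c_1$ ensures $3n\le\epsilon N$.

Fix $s<t$ and put $e_s=\theta_s-\theta^*$. Let $g$ and $g^*$ be the gradients of the current batch at $\theta_s$ and $\theta^*$. The first $n$ draws are $\epsilon$-fresh, so

$$\mathbb E\langle e_s,g-g^*\rangle\ge\big((1-\epsilon)\lambda-\epsilon L\big)\mathbb E\|e_s\|^2\ge\tfrac78\lambda\,\mathbb E\|e_s\|^2.$$

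Conditioning instead on $S$ and $\theta_s$ gives

$$\mathbb E\langle e_s,g^*\rangle=\mathbb E\langle e_s,\nabla\hat R(\theta^*)\rangle\ge-\tfrac\lambda8\mathbb E\|e_s\|^2-\frac{2\operatorname{tr}C}{\lambda N}.$$

Moreover, $\mathbb E\|g\|^2\le2L^2\mathbb E\|e_s\|^2+4\operatorname{tr}C/B$ and $1/(\lambda N)\le\eta/B$. Expanding the square yields

$$\mathbb E\|e_{s+1}\|^2\le(1-\eta\lambda)\mathbb E\|e_s\|^2+\frac{8\eta^2\operatorname{tr}C}B+\sigma^2d.$$

Hence, for $\frac2{\eta\lambda}\log\frac D\sigma\le s\le t$,

$$\mathbb E\|e_s\|^2\le\sigma^2+\frac{8\eta\operatorname{tr}C}{\lambda B}+\frac{\sigma^2d}{\eta\lambda}.\tag{11}$$

This proves (4) for $T\le t$. For $T>t$, the event $E_J$ has probability at least $1-\delta$ by (7). On this event, $\theta_T$ is within $\sigma$ of the run restarted from $\theta_0$ at time $T-t$, whose endpoint has the law of $\theta_t$. Thus

$$\mathbb E\|e_T\|^2\le2\mathbb E\|e_t\|^2+2\sigma^2+\delta D^2.$$

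Now (11) and $\eta\lambda\le1/4$ give (4). □

### B.4 Proof of Theorem 3

All $o(1)$ terms refer to $N\to\infty$ and are uniform in the other parameters.

**Step 1: the problem.** Let $\mathcal D$ be uniform on $[M]$, where $M=N^3$. Let $\mathcal A$ be the family of sets $A\subset[M]$ with $N/2\le|A|\le N$. Put

$$\beta=H^{-12},\qquad\tau=H^{-16},\qquad\mu=\tau^2/8,\qquad m=\lceil3M/\mu^2\rceil.$$

Random sign vectors and a union bound give unit vectors $v_A\in\mathbb R^m$ with $|\langle v_A,v_{A'}\rangle|\le\mu$ for distinct $A,A'\in\mathcal A$. The parameter is $\theta=(u,v)\in\mathbb R^M\times\mathbb R^m$, so $d\le H^{68}$. Let $\Theta$ be the product of the two unit balls, and let $\theta_0=0$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1/4,\infty)$. Define

$$\chi_A(u)=\prod_{y\in A}\psi\big(H^4u_y-\tfrac12\big)\prod_{y\notin A}\psi\big(\tfrac12-H^4u_y\big),\qquad F(u)=\sum_{A\in\mathcal A}\chi_A(u)v_A.$$

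At any $u$, only the set $A=\{y:u_y>H^{-4}/2\}$ can contribute to $F$ or its derivatives. The loss is

$$\ell(\theta,z)=\tfrac12\|\theta\|^2-u_z-\beta\langle F(u),v\rangle-5\sum_{A\in\mathcal A}\Big(\mathbf 1_{z\in A}-\frac{|A|}M\Big)\big(\langle v_A,v\rangle-\tau\big)_+^2.$$

The second term records recent examples in $u$. The third turns the recorded set into a small multiple of $v_A$. The fourth amplifies that vector when examples in $A$ recur.

**Step 2: the assumptions.** The third term has a $u$-gradient of norm $O(\beta\sqrt MH^4)=O(H^{-6})$ and a Hessian of norm $O(\beta MH^8)=O(1/H)$. The fourth term has mean zero over $z$. Therefore $\nabla^2R=I+O(1/H)$.

The point $\theta^*=(\mathbf 1/M,0)$ is critical, because $F$ vanishes nearby. It is thus the minimizer, and $\operatorname{tr}C\le1$ there.

Suppose that $j$ sets satisfy $\langle v_A,v\rangle>\tau$, with $\|v\|\le1$. Summing their vectors gives $j\tau\le\sqrt{j+j^2\mu}$, so $j\mu\le1/7$. Their Gram matrix has norm at most 2. The fourth term therefore has absolute value at most 10 and a 20-Lipschitz gradient. This gives $L=22$ and $|\ell|\le13$.

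**Step 3: the sample is recorded.** Put $t_1=\lceil N/B\rceil$. With probability $1-o(1)$, both of the following hold.

- The first $t_1$ batches contain at least $N/2$ distinct values. Indeed, the examples are distinct with probability at least $1-1/N$, and $N$ draws cover a fraction $1-1/e+o(1)$ of the indices with high probability.
- We have $\|\xi_s\|\le2\sqrt d$ for all $s<T$. Hence $\sum_{s<T}\sigma\|\xi_s\|\le2H^{-24}$.

We work on these events. Let $\bar u_0=0$ and $\bar u_{s+1}=(1-\eta)\bar u_s+\frac\eta B\sum_{z\in\text{batch}}e_z$, where $e_z$ is a coordinate vector. This sequence stays in the unit ball. Comparing it with (1) gives

$$\|u_s-\bar u_s\|\le O(H^{-6})+2H^{-24}\le H^{-4}/4.$$

Values that have not been drawn have $\bar u_{s,y}=0$. Thus $\chi_A(u_s)\ne0$ only if $A\subset S$. Every value drawn in the first $t_1$ steps has

$$\bar u_{t_1,y}\ge\frac\eta B(1-\eta)^{t_1-1}\ge H^{-2}e^{-2\eta N/B}\ge H^{-4},$$

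by the hypothesis on the ratio. The set $A^*$ of these values therefore has $\chi_{A^*}(u_{t_1})=1$.

**Step 4: only subsets of the sample become active.** Put $y_{s,A}=(\langle v_A,v_s\rangle-\tau)_+$, and let $p_{s,A}$ be the fraction of batch $s$ that lies in $A$. Let $\pi_s\in(0,1]$ be the factor by which the projection in step $s$ shrinks $v$. Define $b_0=0$ and

$$b_{s+1,A}=\pi_s\Big[(1-\eta)b_{s,A}+\eta\beta\chi_A(u_s)+10\eta\Big(p_{s,A}-\frac{|A|}M\Big)y_{s,A}\Big].\tag{12}$$

The difference $v_s-\sum_Ab_{s,A}v_A$ consists only of accumulated noise, so its norm is at most $2H^{-24}$.

We claim that $b_s$ is nonnegative and supported on at most $s$ sets, all contained in $S$. Suppose this holds at a time $s\le T$. Near-orthogonality gives $\|b_s\|=\|v_s\|+o(1)$ and $\|b_s\|_1\le H\|b_s\|\le2H$. For every $A\in\mathcal A$,

$$|\langle v_A,v_s\rangle-b_{s,A}|\le2H\mu+2H^{-24}\le\tau,$$

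and therefore

$$b_{s,A}-2\tau\le y_{s,A}\le b_{s,A}.\tag{13}$$

Since $|A|/M\le N^{-2}$, recursion (12) preserves nonnegativity. A new set can enter the support only through $\chi_A(u_s)$. This proves the claim by induction.

**Step 5: amplification.** For an example $z$ in batch $s$, put $X=\sum_{A\ni z}b_{s,A}^2/\|b_s\|^2$. Put $X=1$ if $b_s=0$ or if its support includes a set not contained in $S$. Given $S$ and the past, $X\in[0,1]$ has mean at least $1/2$. Let $\bar X_s$ be its batch average.

Take the inner product of (12) with $b_s/\|b_s\|$ and use (13). If $\pi_s=1$, $\|b_s\|\ge H^{-14}$ and $\eta\le1/64$, then

$$\begin{aligned}\|b_{s+1}\|&\ge(1-\eta-10\eta N^{-2}+10\eta\bar X_s)\|b_s\|-20\eta\tau H\\&\ge(1-2\eta+10\eta\bar X_s)\|b_s\|\ \ge\ e^{\eta(10\bar X_s-3)}\|b_s\|.\end{aligned}\tag{14}$$

Let $G(s,s')=\sum_{r=s}^{s'-1}\eta(10\bar X_r-3)$. Lemma 1, applied to the individual examples, gives for $a\ge0$

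$$\mathbb P\big(G(s,s')\le\eta(s'-s)-a\big)\le\exp\Big(-\frac{s'-s}{50}-\frac a{25\eta}\Big).$$

For small $\eta_0$, union bounds show that with probability at least $0.95$,

$$G(s,s')\ge-\log H\ \text{ for all }s<s'\le T,\qquad G(s,T)\ge\eta(T-s)-0.1\ \text{ for all }s<T.\tag{15}$$

Whenever $\pi_{s-1}<1$, we have $\|v_s\|=1$ and $\|b_s\|\ge0.9$. Let $s$ be the last such time in $[t_1+1,T]$. If there is none, put $s=t_1+1$; then $\|b_s\|\ge\eta\beta\ge H^{-13}$ by Step 3.

In either case, the first part of (15) keeps the norm at least $H^{-14}$ up to time $T$, so (14) applies throughout. The second part gives

$$\|b_T\|\ge\|b_s\|\,e^{\eta(T-s)-0.1}.$$

If there were no such time, then $\eta(T-s)\ge14\log H$ and $\|b_T\|\ge He^{-0.1}$, which is impossible. Hence $\|b_T\|\ge0.9e^{-0.1}>0.8$.

**Step 6: the risks.** We obtain $R(\theta_T)-\min R\ge\frac12\|v_T\|^2-\beta\ge\frac14$.

The term $-u_z$ contributes at least $-H^{-4}-M^{-1/2}$ to $R-\hat R$. Every active set contains at least half of the training examples. By (13),

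$$R(\theta_T)-\hat R(\theta_T)\ge5\big(\tfrac12-N^{-2}\big)\big(\|b_T\|-2\tau H\big)^2-o(1)\ge1.$$

All the events used hold together with probability at least $0.9$. □

### B.5 Proof of Theorem 4

*Proof of (a).* We may assume $n\le N/2$. Let $i$ be an additional uniform index and let $m=\lceil N^{1/4}\rceil$. With probability $1-O(n^2N^{-1/2})$, the index $i$ and the indices of the last $\min(T,mt)$ steps are all distinct. Condition on such indices. If $T\le mt$, the whole run is then fresh, and the claim follows.

Otherwise, split the last $mt$ steps into $m$ windows. Call a window untouched if no earlier step uses any of its indices. Each is untouched with probability at least $(1-n/N)^{BT}\ge N^{-1/8}$. These events are pairwise negatively correlated, because $1-2n/N\le(1-n/N)^2$. By Chebyshev's inequality, some window is untouched except with probability $N^{-1/8}$.

Fix all indices, and fix such a window. Given every example outside it, the state at its end is within $\omega$ of $Q$. The later steps use distinct examples other than $z_i$, so they preserve $Q$. Thus $(\theta_T,z_i)$ is within $\omega$ of $Q\times\mathcal D$. The same holds with a test example in place of $z_i$, which proves the bound. □

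*Proof of (b).* We first describe the update as a map on a finite state space. Put $T_0=2\lceil2N\log N\rceil$. For a permutation $p$ of $[T_0]$, consider the graph on $[T_0+1]$ with edges $\{j,p(j)\}$ and $\{j+1,p(j)+1\}$. Let $\mathcal P$ be the set of permutations whose graph is connected.

Choose $a$ with $2^a\ge NT_0|\mathcal P|$, and let $V=(\mathbb F_2^a)^{T_0}$. An example $z$ consists of a uniform label $x\in\mathbb F_2^a$ and independent uniform keys $q_{p,j}\in V$, for $p\in\mathcal P$ and $j\in[T_0]$. Write $x^{(j)}\in V$ for the vector with $x$ in slot $j$ and zero elsewhere.

A state is an array $(y_{p,j})$ of elements of $V$. The update $\Phi_z$ acts on all entries at once:

$$y_{p,j}\leftarrow y_{p,j-1}+x^{(j)}+q_{p,j}+q_{p,p(j)},\qquad y_{p,0}=0.$$

The loss is 0 if the label of $z$ occupies a slot of some $y_{p,T_0}$, and 1 otherwise. Every state has population risk at least $1-1/N$.

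To realize this as SGD, number the states by distinct integers, which form $\Theta_0$, and let $\Theta$ be their convex hull. Choose a smooth $\ell(\cdot,z)$ with the prescribed value and with derivative $(\theta-\Phi_z(\theta))/\eta$ at each $\theta\in\Theta_0$.

**Fresh data.** Fix $p$ and consider a linear functional $\sum_j\phi_j(y_{p,j})$ of the state after two steps. Put $\phi_{T_0+1}=0$. The functional ignores the second example's keys only if $\phi_j=\phi_{p(j)}$ for all $j$. It ignores the first example's keys only if $\phi_{j+1}=\phi_{p(j)+1}$ for all $j$.

If it ignores both, connectivity forces $\phi=0$. The linear map from the keys to the state is therefore onto. Different $p$ use independent keys, so the state after two steps is exactly uniform, whatever the start.

**Reused data.** Let $i_1,\dots,i_{T_0}$ be the last $T_0$ indices. Form the bipartite graph on two copies of $[N]$ with edges $(i_{j-1},i_j)$. The edges with even $j$ are independent and uniform, so this graph is connected with probability $1-o(1)$. On that event, every training index occurs.

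Let $p$ permute cyclically the positions that carry each index. In the graph of $p$, positions $j$ and $j'$ are connected if $i_j=i_{j'}$ or $i_{j-1}=i_{j'-1}$. Connectivity of the bipartite graph therefore implies $p\in\mathcal P$.

For this $p$, the keys in $y_{p,T_0}$ sum to

$$\sum_j\big(q_{p,j}(z_{i_j})+q_{p,p(j)}(z_{i_j})\big)=0,$$

because $i_{p(j)}=i_j$ and each term occurs twice. Thus $y_{p,T_0}$ lists every training label, and $\hat R(\theta_T)=0$. □
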